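# Probing Thresholds at One Third and One Half for Safe Diagnosis of Bounded-Degree Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagnoser that learns from normal observations is *safe* if every subsystem it reports contains a fault. We determine how the worst-case number of observations it needs depends on the fraction α of the wires that may be probed. We consider acyclic systems of n components with bounded degree, point-to-point wires over a fixed finite alphabet, a known topology, and arbitrary unknown deterministic behaviors. With optimally placed probes, the worst case is $2^{\Theta(n)}$ observations for α < 1/3 and $O(n)$ for α ≥ 1/2. In between it is $2^{n/(\log n)^{r(\alpha)\pm\gamma}}$ for every γ > 0, where

$$r(\alpha)=\left(\sqrt{\frac{2-2\alpha}{1-2\alpha}}-1\right)^2 .$$

The lower bounds hold for every safe diagnoser, at a constant degree that depends on α and γ. The bounds follow from a graph result of independent interest, on how small all ancestor sets of a sparse acyclic graph can be made by deleting a given fraction of its edges.

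## 1 Introduction

Model-based diagnosis locates faults by comparing a system with a model of its healthy behavior. Such a model is frequently unavailable, so Stern and Juba [1] proposed learning part of one from normal observations. Their method traces each visible output back through the topology until it meets other visible variables, and tabulates the behavior of the resulting subsystem. If a later observation contradicts a table, that subsystem certainly contains a fault.

The method uses two resources, observations and probes. Probes make subsystems smaller, and the tables of small subsystems fill up sooner. The experiments in [1] exhibit this trade-off on one circuit. We ask how far it can be improved by choosing both the probes and the safe diagnoser optimally. An elementary reduction turns this into a question about graphs: after an α fraction of the edges is deleted, how many ancestors must some vertex still have?

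**The first contribution** is a probe placement for every acyclic topology of bounded degree. Probing half of the wires leaves subsystems of constant size. Probing a fraction α ∈ [1/3, 1/2) leaves subsystems of size $O(n/(\log n)^r)$, for every r < r(α).

**The second and main contribution** is a matching lower bound. For every α < 1/3, we construct topologies in which a subsystem of size Ω(n) survives every placement. For α ∈ [1/3, 1/2), we show that the exponent r(α) cannot be increased. The degree of these topologies is a constant that depends on how closely the limit is approached. Schnitger's grates [2] give the linear bound for some small α > 0. To our knowledge, neither the threshold 1/3 nor the exponent beyond it was known.

**The third contribution** is the resulting trade-off for safe diagnosis of arbitrary deterministic components. In particular, one half is exactly the fraction of wires that must be probed to guarantee polynomially many observations at every bounded degree.

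## 2 Background: Safe Diagnosis with Probes

A *topology* is an acyclic graph G = (V, E) on the components V = {1, …, n}, numbered so that every edge leads to a larger number. The edges are *wires*. Each joins one output of a component to one input of another. A component may also have system inputs and system outputs, which are always visible. All variables range over a fixed alphabet of q ≥ 2 values. The topology has *degree d* if each component has at most d inputs and at most d outputs in total. We write log for log₂.

A *behavior* assigns to each component a function from its inputs to its outputs. We write φ for the healthy behavior and ψ for the actual one. A component is *faulty* if its two functions differ.

A *probe set* P ⊆ E makes the wires in P visible. The observation obs(φ, x) lists all visible values when the system runs with behavior φ on the system inputs x.

**Definition 1 (Safe Diagnoser).** A diagnoser receives G, P, normal observations $obs(\varphi,x_1),\dots,obs(\varphi,x_m)$, and one further observation $obs(\psi,x)$. It either abstains or reports a set of components. It is *safe* if, for all behaviors and inputs, any set it reports contains a faulty component. It *misses* if it abstains although $obs(\psi,x)\ne obs(\varphi,x)$.

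**Definition 2 (Required Observations).** Let m(G, P) be the least m for which some safe diagnoser misses with probability at most 1/2, for all φ, ψ and all distributions from which $x_1,\dots,x_m,x$ are independently drawn. Let $m_\alpha(G)$ be the minimum of m(G, P) over |P| ≤ α|E|.

For a graph H, let $\mathrm{Anc}_H(v)$ be the set of vertices with a path to v. A vertex counts as its own ancestor and descendant. If v has a visible output, then $S_v=\mathrm{Anc}_{G-P}(v)$ is its *minimal observed subsystem* in the sense of [1]. Put

$$s(H)=\max_v|\mathrm{Anc}_H(v)|,\qquad s_\alpha(G)=\min_{|P|\le\alpha|E|}s(G-P).$$

We parametrize the middle range of α by

$$\alpha_t=\frac12-\frac{t^2}{2+4t},\qquad 0<t\le1. \tag{1}$$

As t grows, $\alpha_t$ decreases continuously from 1/2 to $\alpha_1=1/3$. Substitution gives $r(\alpha_t)=1/t^2$.

## 3 From Observations to Subsystem Size

The *inputs* of $S_v$ are its system inputs and the wires that enter it from outside. All of them are visible. The diagnoser of [1] reports $S_v$ when these inputs match a normal observation but a visible output of v does not. This is safe, because the inputs of a healthy subsystem determine its outputs.

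**Proposition 1.** *Let G have degree d, let s = s(G − P), and let*

$$m\ge \frac1\epsilon\left(nq^{ds}\ln2+\ln\frac1\delta\right).$$

*With probability at least 1 − δ over the normal observations, this diagnoser misses with probability at most ε for every ψ.*

*Proof.* We use Occam's argument [3]. There are at most $nq^{ds}$ pairs consisting of a component v and an input vector of $S_v$. A set of pairs *covers* x if it contains all n pairs that occur in the healthy run on x.

A fixed set that covers probability less than 1 − ε covers all m training inputs with probability at most $e^{-\epsilon m}$. Take a union bound over all sets of pairs. With probability at least 1 − δ, the pairs seen in training cover probability at least 1 − ε.

Suppose that x is covered and $obs(\psi,x)\ne obs(\varphi,x)$. Let v be the first component with a wrong visible output. The inputs of $S_v$ have their healthy values, so they were seen in training, and the diagnoser reports a fault. □

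A behavior has *spare values* if, for each wire, there is a value that the component driving it never puts on it. Any behavior that sends only 0 and 1 over three-valued wires qualifies. For q = 2, a behavior that sends only 0 qualifies.

**Proposition 2.** *Let every component have its own system input and system output. Let the system inputs be independent and uniform, and let φ have spare values. Let ψ differ from φ only in that the system output of v is always wrong. Then every safe diagnoser reports a set with probability at most $m\,q^{-|S_v|}$.*

*Proof.* Except with probability $m\,q^{-|S_v|}$, every $x_i$ differs from x on some system input of $S_v$. We show that the diagnoser must then abstain.

Choose a tree of unprobed wires that spans $S_v$ and is directed toward v. Define a behavior φ′ by changing the components of $S_v$ as follows.

- A component decodes the spare value on an incoming tree wire as the value of that wire in the run of φ on x. It applies its function under φ to the decoded inputs.
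- It *fires* if all its incoming tree wires carry spare values and all its decoded inputs, including its system input, agree with the run of φ on x.
- A firing component other than v replaces the value on its outgoing tree wire by the spare value. When v fires, it replaces its system output by the one in obs(ψ, x).

By induction in topological order, the decoded wire values under φ′ equal the wire values under φ on every input. Component v fires only if all of $S_v$ fires. This happens on x and on no $x_i$.

Thus $obs(\varphi',x_i)=obs(\varphi,x_i)$ for all i, and $obs(\varphi',x)=obs(\psi,x)$. The same data could come from a fault-free system with behavior φ′, so the diagnoser abstains. □

Taking ε = δ = 1/4 in Proposition 1, we obtain

$$\tfrac12\,q^{s_\alpha(G)}\le m_\alpha(G)\le O\big(nq^{d\,s_\alpha(G)}\big), \tag{2}$$

where the left inequality assumes that every component has its own system input and output.

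**Remark.** Theorem 2 of [1] states a bound logarithmic in the number of input vectors of a subsystem, which would be O(n) for any probe set. Proposition 2, applied to an unprobed chain, shows that this cannot hold as stated. The argument there bounds the probability of each unseen input vector, whereas their total probability is what matters. Proposition 1 is a corrected bound. The safety guarantee of [1] is unaffected.

## 4 Placing the Probes

We combine two ways of keeping subsystems small. One confines long paths to a few blocks of components. The other keeps all paths shorter than log n, by a variant of classical depth reduction [4; 5].

**Theorem 1.** *Every topology G of fixed degree d satisfies $s_{1/2}(G)\le(d+1)^d$. For fixed α ∈ [1/3, 1/2) and 0 < r < r(α), it also satisfies $s_\alpha(G)=O(n/(\log n)^r)$.*

*Proof.* Greedily color the components with d + 1 ordered colors so that the ends of each wire differ. Reverse the order of the colors with probability 1/2. Call a wire *rising* if the color increases along it.

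Each wire is rising with probability 1/2. A path of rising wires has at most d wires, so these wires give each vertex at most $(d+1)^d$ ancestors. Probing the other wires, for the better of the two orders, proves the first claim.

For the second claim, choose t ∈ (0, 1] with t² rational, and a positive integer k, such that

$$rt^2<1,\qquad \alpha_t+\frac{1-t^2}{2k}\le\alpha.$$

For α = 1/3, take t = 1. Otherwise, take t slightly above the solution of $\alpha_t=\alpha$ and take k large.

Fix a positive integer L with t²L an integer, and put $b=\lceil(\log n)^{r/L}\rceil$. Cut V into $b^L$ consecutive blocks of nearly equal size, named by the strings in $\{1,\dots,b\}^L$ in lexicographic order. A wire is *inner* if its ends lie in one block, and *crossing* otherwise.

*Scheme I.* Make each block *active* independently with probability t. Leave the following wires unprobed:

- the inner wires of active blocks;
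- the wires from active to inactive blocks;
- the rising wires with both ends in inactive blocks.

The ancestors of an active vertex lie in its own block. An inactive vertex has at most $(d+1)^d$ inactive ancestors, and each of these receives wires from at most d active blocks. Hence $s(G-P)=O(n/b^L)$.

An inner wire is probed with probability (1 − t)/2. A crossing wire is probed with probability $t+(1-t)^2/2=(1+t^2)/2$.

*Scheme II.* Choose a uniformly random set J of t²L positions. Give each nonempty prefix of a block name a *rank*. The rank is the last digit of the prefix if its length is in J, and an independent uniform element of {1, …, k} otherwise.

If the block names at the ends of a crossing wire first differ in position j, leave it unprobed when the rank of the length-j prefix increases. Leave an inner wire unprobed when it is rising.

Along every unprobed wire, the vector of the L prefix ranks followed by the color increases lexicographically. Paths therefore have length at most $b^{t^2L}k^L(d+1)=o(\log n)$, and so $s(G-P)=n^{o(1)}$.

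An inner wire is probed with probability 1/2. A crossing wire is probed with probability $(1-t^2)(1+1/k)/2$.

*Mixing the schemes.* Use Scheme I with probability t/(1 + 2t), and Scheme II otherwise. An inner wire is then probed with probability $\alpha_t$, and a crossing wire with probability at most $\alpha_t+(1-t^2)/(2k)$. Some outcome thus uses at most α|E| probes, and every outcome meets the size bound. □

## 5 Topologies that Resist Probing

The hard topology has random wires of two kinds, which we call long and short. Given a placement with small subsystems, we identify a set Z of components that are heavily connected in both directions. The short wires can have an unprobed fraction substantially above one half only if Z is large. But almost every long wire inside Z must be probed. With the right proportion of long wires, the two effects cancel.

### 5.1 Distribution of the Wires

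Let B ≥ 4 divide n, and cut V into B equal consecutive blocks. Put $h_B=\sum_{k=2}^B1/k$, so that $\sum_{1\le j<j'\le B}1/(j'-j)=Bh_B$. The distribution $\mu_B$ picks blocks j < j′ with probability $1/((j'-j)Bh_B)$. It then picks u uniformly in block j and v uniformly in block j′.

For S ⊆ V and a labeling f : S → ℝ, define the *bias*

$$\beta(S,f)=\mu_B\{(u,v)\in S^2:f(u)<f(v)\}-\mu_B\{(u,v)\in S^2:f(u)>f(v)\}.$$

**Lemma 1 (Wire Distribution).** *Write μ = $\mu_B$ and h = $h_B$.*

*(a) Each pair has probability at most B/n².*

*(b) Each vertex is the tail with probability at most (1 + 1/h)/n. Hence μ(S × V) is within 1/h of |S|/n. The same holds for heads.*

*(c) If f takes at most K values, then $|\beta(S,f)|\le\dfrac{|S|}{n}\cdot\dfrac{2+\ln K}{h}$.*

*(d) For every g : V → [−1, 1], we have $\mathbb E_\mu[g(u)g(v)]\ge-1/h$.*

*Proof.* Parts (a) and (b) follow from h ≥ 1 and $\sum_{k<B}1/k\le h+1$.

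For (c), assume that the labels are 1, …, K. For integers |ℓ| < K, the discrete sine expansion of the sign function is

$$\operatorname{sign}(\ell)=\sum_{\substack{0<k<K\\k\text{ odd}}}\frac2K\cot\frac{\pi k}{2K}\,\sin\frac{\pi k\ell}{K}.$$

The kth coefficient lies between 0 and 4/(πk), so the coefficients sum to at most (2/π)(2 + ln K).

Fix k, and let $x_j$ be the mean of $\mathbf 1_S(v)e^{\mathrm i\pi kf(v)/K}$ over block j. Then $\sum_j|x_j|^2\le B|S|/n$. Hilbert's inequality [6] states that all complex numbers $x_j$ satisfy

$$\Big|\sum_{j\ne j'}\frac{\bar x_jx_{j'}}{j'-j}\Big|\le\pi\sum_j|x_j|^2.$$

Therefore

$$\Big|\mathbb E_\mu\,\mathbf 1_S(u)\mathbf 1_S(v)\sin\frac{\pi k(f(v)-f(u))}{K}\Big|=\frac1{Bh}\Big|\sum_{j<j'}\frac{\operatorname{Im}(\bar x_jx_{j'})}{j'-j}\Big|\le\frac{\pi|S|}{2hn}.$$

Multiplying by the coefficients and summing proves (c).

For (d), let $g_j$ be the mean of g over block j. For 0 < y < 1, the eigenvalues of the matrix $(y^{|j-j'|})$ are at least (1 − y)/(1 + y), which is the minimum of the Poisson kernel $\sum_{k\in\mathbb Z}y^{|k|}e^{\mathrm ik\theta}$. Hence

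$$\sum_{j<j'}g_jg_{j'}\,y^{j'-j-1}\ge-\frac{1}{1+y}\sum_jg_j^2\ge-B.$$

Integrate over y ∈ (0, 1) and divide by Bh. □

### 5.2 The Random Topology

Fix t ∈ (0, 1] and 0 < η < 1/6. Let n be a large power of two. Choose two block counts as follows.

- If t = 1, let B₁ be the least power of two with $h_{B_1}\ge1/\eta$.
- If t < 1, let B₁ be the least power of two that is at least $(\log n)^{1/t^2}$.
- In both cases, let $B_2=2^{\lceil(\log\log n)^2\rceil}$.

Write $\mu_i=\mu_{B_i}$. For an integer constant Δ ≥ 4, independently draw

$$N_1=\Big\lceil\frac{\Delta n}{1+2t}\Big\rceil\ \text{ long wires from }\mu_1,\qquad N_2=\Delta n-N_1\ \text{ short wires from }\mu_2.$$

For a relation Γ ⊆ V², let $\nu_i(\Gamma)$ be the fraction of the wires of kind i that lie in Γ. Below, the constants in O(η) are absolute, and o(1) refers to n → ∞ with t, η and Δ fixed.

We need $\nu_i$ to track $\mu_i$ on two families of relations, even when a relation is chosen after the wires are drawn.

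**Definition 3 (Order and Forest Relations).** An *order relation* is given by a labeling f : V → ℝ, a partition of V into at most four types, and a set of allowed ordered pairs of types. It contains the pairs (u, v) of allowed types with f(u) < f(v).

A *forest relation* is given by two forests F and F′ on V, made of drawn wires with directions ignored. It is either the relation of lying in the same tree of F, or a union of at most $B_2^4$ products C × C′, where C is the vertex set of a tree of F and C′ is that of a tree of F′.

Every wire has u < v. So the choice f(v) = v lets us treat a relation defined by types alone as an order relation.

**Lemma 2 (Sampling).** *For a sufficiently large constant Δ = Δ(t, η) and all large n, some outcome has both of the following properties.*

*(a) $\nu_i(\Gamma)\le\mu_i(\Gamma)+\eta$ for i = 1, 2 and every order or forest relation Γ.*

*(b) Discarding at most 3ηΔn wires leaves a simple graph G of total degree at most 8Δ/η + 1.*

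*Proof.* For a fixed Γ, Hoeffding's inequality shows that $\nu_i(\Gamma)>\mu_i(\Gamma)+\eta/2$ has probability at most $e^{-\eta^2N_i/2}$.

*Order relations.* Let k be the least power of two that is at least 4/η. Sort each block of $\mu_i$ by f and cut it into k equal runs. For two given blocks, call a pair of runs *mixed* if f(u) < f(v) holds for some but not all of its vertex pairs.

If the runs (a, b) are mixed, then no pair (a′, b′) with a′ > a and b′ < b is mixed. So there is at most one mixed pair for each value of a + b, and at most a 2/k fraction of the pairs is mixed.

Replace the condition f(u) < f(v) by the condition that the runs of u and v contain some increasing pair. This enlarges Γ and adds at most η/2 to its measure. The enlarged relation is determined by the run and type of each vertex and by the allowed pairs of runs and of types. There are at most $(4k)^n2^{(B_ik)^2+16}=e^{O_\eta(n)}$ possibilities. This count does not depend on Δ, so a union bound succeeds for large Δ.

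*Forest relations.* We use sample compression [7]. Choose the indices of the draws that form F and F′, in at most $(e\Delta)^{2n}$ ways. Specify any products by representative vertices, in $e^{o(n)}$ ways.

Conditioning on these at most 2n draws fixes Γ and leaves the other draws independent. More than $(\mu_i(\Gamma)+\eta/2)N_i$ of the other draws of kind i lie in Γ with probability at most $e^{-\eta^2N_i/2}$. For large Δ, the union bound succeeds and $2n\le\eta N_i/2$. Thus (a) holds with probability 1 − o(1).

*Degrees.* By Lemma 1(b), a wire shares an end with at most 8Δ other wires in expectation. Discard it if this number exceeds 8Δ/η or if it has a duplicate. By Markov's inequality and Lemma 1(a), it is discarded with probability at most η + o(1). A second use of Markov's inequality gives (b) with probability at least 1/2. □

### 5.3 Structure of the Unprobed Wires

Fix an outcome as in Lemma 2. Let H be any graph on V made of drawn wires such that

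$$s(H)\le M:=\eta^2n/B_1.$$

Our aim is to bound the number of wires in H.

The total numbers of ancestors and of descendants are equal. So at most ηn vertices have more than M/η descendants. By Lemmas 1(b) and 2(a), any set of at most ηn vertices touches at most $5\eta N_i$ wires of kind i. Removing these wires, we may assume in Lemmas 3–6 that

$$\text{every vertex has at most }M\text{ ancestors and at most }\eta n/B_1\text{ descendants in }H. \tag{3}$$

Call a wire *flat* under a labeling if its ends have equal labels. We write H[U] for the subgraph induced by U.

**Lemma 3 (Labeling).** *Let i ∈ {1, 2} and R ⊆ U ⊆ V, with U nonempty. Suppose that in H[U] every vertex has an ancestor in R, and every vertex of R has at most $\eta n/B_i$ descendants. Then U has a labeling with at most 1 + log|R| values that never decreases along a wire of H[U], and under which at most $4\eta N_i$ wires of kind i in H[U] are flat. The same holds with ancestors and descendants exchanged in the hypothesis.*

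*Proof.* Put $R(v)=R\cap\mathrm{Anc}_{H[U]}(v)$ and $f(v)=\lfloor\log|R(v)|\rfloor$. Along a wire (u, v) we have R(u) ⊆ R(v), so f does not decrease.

As in Cohen's reachability estimator [8], order R at random and assign each v to the first element of R(v). The ends of a flat wire get the same assignment with probability |R(u)|/|R(v)| > 1/2. Fix an order in which this holds for at least half of the flat wires of kind i.

If v is assigned to x, then so is every vertex on a path from x to v in H[U]. Each assignment class is therefore spanned by a tree, and it has at most $\eta n/B_i$ vertices. Regard the vertices outside U as singleton trees. The relation of lying in the same tree has at most $\eta n^2/B_i$ pairs, so its $\mu_i$-measure is at most η by Lemma 1(a). By Lemma 2(a), it contains at most $2\eta N_i$ wires of kind i. This gives the bound.

For the exchanged version, argue with descendants and negate f. □

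The next lemma isolates the heavily connected vertices. Put $T=n/B_2^2$.

**Lemma 4 (Hubs).** *There are sets $R_X$ and $R_Y$, each of at most $B_2^2$ vertices, with the following properties. Let X be the set of descendants of $R_X$ in H, and let Y be the set of ancestors of $R_Y$.*

*(a) In H[V∖Y], every vertex has fewer than T ancestors.*

*(b) In H[V∖X], every vertex outside a set Q of size at most ηn has fewer than T descendants.*

*(c) At most $2\eta N_1$ long wires of H lie in X × Y.*

*Proof.* Start with U = V. While some y ∈ U has at least T ancestors in H[U], add y to $R_Y$ and remove those ancestors from U. Set $\mathrm{hub}_Y(v)=y$ for each of them. No wire of H ever enters the removed set from outside, so at the end that set is Y. This gives (a).

Restart with U = V. Let D(x) be the number of descendants of x in the current H[U], and let Q = {x ∈ U : D(x) ≥ T}. While |Q| > ηn, choose x ∈ Q with probability proportional to 1/D(x). Add x to $R_X$, remove its descendants in H[U] from U, and set $\mathrm{hub}_X(u)=x$ for each of them. The removed set ends as X, which gives (b). Each process takes at most $n/T=B_2^2$ steps.

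Fix a vertex y, and condition on the history before one step of the second process. Put $\kappa=\sum_{x\in Q}1/D(x)$. The expected number of vertices removed in this step is |Q|/κ. The expected number removed with a hub in $\mathrm{Anc}_H(y)$ is

$$\frac{|Q\cap\mathrm{Anc}_H(y)|}{\kappa}\le\frac{M}{\eta n}\cdot\frac{|Q|}{\kappa}.$$

At most n vertices are removed in all. Summing over the steps, the expected number of u ∈ X with $\mathrm{hub}_X(u)\in\mathrm{Anc}_H(y)$ is at most M/η.

Now take $y=\mathrm{hub}_Y(v)$ and sum over v ∈ Y. For some outcome, the relation

$$\Gamma=\{(u,v)\in X\times Y:\ \mathrm{hub}_X(u)\in\mathrm{Anc}_H(\mathrm{hub}_Y(v))\}$$

has at most $nM/\eta=\eta n^2/B_1$ pairs. Then $\mu_1(\Gamma)\le\eta$.

The vertices removed in any one step of either process are spanned by a tree. So Γ is a forest relation, and $\nu_1(\Gamma)\le2\eta$. Finally, a wire (u, v) of H in X × Y completes a path from $\mathrm{hub}_X(u)$ to $\mathrm{hub}_Y(v)$, so it lies in Γ. This proves (c). □

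### 5.4 Counting the Unprobed Wires

Put Z = X ∩ Y and z = |Z|/n. We repeatedly use the fact that no wire of H leaves X or enters Y. To *stack* labelings of disjoint sets means to shift them so that all labels of each set lie below all labels of the next. Empty sets are skipped.

**Lemma 5 (Short Wires).** *H has at most $\big(\frac{1+z}{2}+O(\eta)\big)N_2$ short wires.*

*Proof.* Let U₁ = V∖(X ∪ Q) and U₂ = X∖Y. Since $T\le\eta n/B_2$, Lemma 4(a,b) lets us apply Lemma 3 with i = 2 and R = U to both sets. For U₂ we use the exchanged version. Give Z a single label, and stack the labelings in the order U₁, Z, U₂.

The resulting labeling f of V∖Q has O(log n) values and never decreases along a wire of H. Let I and I′ be its increasing and decreasing pairs. Only O(η)N₂ short wires of H touch Q or are flat within U₁ or U₂. All the others lie in I or in Z².

The relations I, I′ and Z² are disjoint. Since $h_{B_2}=\Theta((\log\log n)^2)$, Lemma 1(c) gives $\mu_2(I)-\mu_2(I')=o(1)$. Consequently

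$$\mu_2(I)+\mu_2(Z^2)\le\frac{1+\mu_2(Z^2)}2+o(1)\le\frac{1+z}{2}+o(1),$$

where the last step uses Lemma 1(b). Apply Lemma 2(a) to I and to Z². □

**Lemma 6 (Long Wires).** *H has at most $\big(\frac{1+t^2}{2}-tz+O(\eta)\big)N_1$ long wires.*

*Proof.* Write μ = μ₁.

*Case t = 1.* Put A = X∖Y and Φ = (Z × (V∖A)) ∪ (A × Z). Every pair in Φ either leaves X or lies in X × Y. By Lemma 4(c), Φ contains at most 2ηN₁ long wires of H.

Apply Lemma 1(b), and Lemma 1(c) with one label for Z and another for A. This gives

$$\mu(\Phi)=\mu(Z\times V)-\mu(Z\times A)+\mu(A\times Z)\ge z-4\eta.$$

Lemma 2(a), applied to the complement of Φ, now yields the required bound (1 − z + O(η))N₁.

*Case t < 1.* Put W = V∖(X ∪ Y) and w = |W|/n. By (3), Lemma 3 applies with i = 1 to three sets:

- to Y with R = $R_Y$, in the exchanged version;
- to W with R = W;
- to X with R = $R_X$.

Restrict the last labeling to X∖Y, and stack in the order Y, W, X∖Y. The resulting labeling f never decreases along a wire of H, and only O(η)N₁ long wires of H are flat. It uses O(log n) values on W, but only O(log B₂) = O((log log n)²) values elsewhere.

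Put Φ = Z² ∪ (Z × W) ∪ (W × Z). No wire of H joins Z and W in either direction. By Lemma 4(c), at most 2ηN₁ long wires of H lie in Z². Let I and I′ be the increasing and decreasing pairs outside Φ. All but O(η)N₁ long wires of H then lie in the order relation I, and

$$\mu(I)+\mu(I')\le1-\mu(\Phi). \tag{4}$$

Let f′ be f with all labels on W merged into one. The complement of Φ is the disjoint union of V²∖(Z ∪ W)² and W². Hence

$$\mu(I)-\mu(I')=\beta(V,f')-\beta(Z\cup W,f')+\beta(W,f).$$

Here $h_{B_1}=t^{-2}\ln\log n+O(1)$. By Lemma 1(c), the first two biases are o(1) and the third is at most t²w + o(1). Thus

$$\mu(I)-\mu(I')\le t^2w+o(1). \tag{5}$$

Next, apply Lemma 1(d) to $g=\mathbf 1_Z-t\,\mathbf 1_{V\setminus W}$. Expanding the product and using Lemma 1(b) gives

$$\mu(Z^2)-t\big(2z-\mu(Z\times W)-\mu(W\times Z)\big)+t^2(1-w)\ge-o(1).$$

Since t ≤ 1, it follows that

$$\mu(\Phi)\ge2tz-t^2(1-w)-o(1). \tag{6}$$

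Combining (4)–(6) gives 2μ(I) ≤ 1 + t² − 2tz + o(1). Lemma 2(a) completes the proof. □

**Theorem 2.** *In each of the following cases there is a constant d such that, for all large n, some n-component topology G of degree d has the stated property.*

*(a) For fixed α < 1/3: $s_\alpha(G)=\Omega(n)$.*

*(b) For fixed α ∈ [1/3, 1/2) and r > r(α): $s_\alpha(G)=\Omega(n/(\log n)^r)$.*

*Every component of G has its own system input and system output.*

*Proof.* In case (a), take t = 1. In case (b), take t slightly below the solution of $\alpha_t=\alpha$, so that 1/t² < r. In both cases $\alpha<\alpha_t$.

Consider any graph of drawn wires with s(H) ≤ M. By Lemmas 5 and 6, and allowing for the wires removed to obtain (3), the fraction of all drawn wires that it contains is at most

$$\frac1{1+2t}\Big(\frac{1+t^2}2-tz\Big)+\frac{2t}{1+2t}\cdot\frac{1+z}2+O(\eta)=1-\alpha_t+O(\eta).$$

The terms in z cancel.

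Let G be the graph of Lemma 2(b). If |P| ≤ α|E|, then G − P contains at least a 1 − α − 3η fraction of the drawn wires. For η small enough in terms of $\alpha_t-\alpha$, this exceeds the bound above. Hence $s_\alpha(G)>M=\eta^2n/B_1$, which is the claim in both cases.

If n is not a power of two, use the largest power of two below n and add isolated components. Finally, give each component one system input and one system output. □

## 6 Statistical Analysis

We can now state the trade-off between probes and observations.

**Theorem 3.** *Fix the alphabet size q ≥ 2. The upper bounds below hold for every topology of any fixed degree, when n is large. For each lower bound there is a constant degree, depending on α and in (b) also on γ, at which some topology meets it for every large n.*

*(a) For α < 1/3, the bounds on $m_\alpha(G)$ are $2^{O(n)}$ from above and $2^{\Omega(n)}$ from below.*

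*(b) For 1/3 ≤ α < 1/2 and any γ ∈ (0, 1), they are $2^{n/(\log n)^{r(\alpha)-\gamma}}$ from above and $2^{n/(\log n)^{r(\alpha)+\gamma}}$ from below.*

*(c) For α ≥ 1/2, we have $m_\alpha(G)=O(n)$.*

*Proof.* Combine (2) with Theorems 1 and 2. In (a), the upper bound uses $s_\alpha(G)\le n$. In (b), use the exponents r(α) − γ/2 and r(α) + γ/2, which leave room for the constant factors. □

The upper bounds are attained by the diagnoser of [1] with the probes of Section 4. At this precision, therefore, no safe diagnoser improves on it in the worst case. The exponent of log n jumps from 0 to 1 at one third and diverges at one half, as Table 1 shows.

| α | below 1/3 | 1/3 | 2/5 | 7/16 | 7/15 | 0.49 |
|---|---|---|---|---|---|---|
| Exponent | 0 | 1 | ≈ 2.10 | 4 | 9 | ≈ 37.7 |

*Table 1: The exponent of log n in the worst-case subsystem size.*

The lower bounds are not caused by a single awkward component. Build G for a slightly larger fraction α′. It has at least n wires. Suppose that, after probing an α fraction, fewer than (α′ − α)n/d components had more than M ancestors. Probing their incoming wires as well would give $s_{\alpha'}(G)\le M$, a contradiction. So for every placement, a constant fraction of the components have subsystems larger than M, and Proposition 2 applies to each of them.

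## 7 Related Work

The diagnosis problem, minimal observed subsystems and the table-based diagnoser are due to Stern and Juba [1]. Safety is a form of the reliable learning of Rivest and Sloan [9]. Kivinen [10] showed that reliable learning can require exponentially many examples even for conjunctions. Proposition 2 adapts that familiar obstacle to a fixed topology.

The closest graph result is Schnitger's construction of linear-size grates [2], which keep quadratically many connected pairs after a small constant fraction of the graph is deleted. Grates were introduced by Valiant [5]. Vertex sets whose removal leaves few ancestors are the segregators of Paul et al. [11]. Klawe [12] constructed grates of restricted depth, and Reyzin [13] amplified the surviving ancestor sets of such graphs for proofs of space. Golovnev et al. [14] discuss grates as a barrier to circuit depth reduction. Theorems 1 and 2 find the exact fraction of edges that a bounded-degree graph can lose while keeping a linear ancestor set, and the rate of decay beyond it.

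Random edges with lengths spread over many scales are standard in depth-robust graphs [4; 15; 16]. Keeping half of the edges by reversing an order is folklore. Acyclic graphs with nearly balanced directed cuts were given by Alon et al. [17] and Charikar et al. [18]. Guruswami et al. [19] used such graphs to show that labelings with few values may keep little more than half of the edges. The threshold 1/2 stems from this phenomenon. Lemma 1(c) is a quantitative form of it, proved by the classical link between triangular truncation and the Hilbert matrix [20].

Those results concern cuts and path lengths, and an ancestor set can be exponentially larger than the longest path in it. The new steps here are Lemmas 3 and 4, which control ancestor sets, and the balance between two kinds of wires that produces 1/3 and r(α).

## 8 Conclusion and Discussion

For bounded-degree acyclic systems with arbitrary deterministic components, the worst-case cost of safe diagnosis changes at two probe densities. It becomes subexponential at one third of the wires and linear at one half. The order of its logarithm in between is governed by r(α). Three assumptions delimit this result.

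**Large Constant Degree.** The degree in the lower bounds grows as the limits are approached, and the constant in Theorem 3(c) grows very quickly with d. We do not determine the thresholds for a particular small degree. They may be lower.

**Point-to-Point Wires.** A probe reveals one wire, and fan-out takes place inside components. If one probe reveals an output shared by many wires, the graph problem is closer to vertex deletion, and the constants 1/3 and 1/2 need not apply.

**Arbitrary Behaviors.** The lower bounds require safety against every deterministic behavior that fits the topology. A known library of component types can exclude the alternative behavior used in Proposition 2. The upper bounds remain valid in that setting.

## References

[1] R. Stern and B. Juba. Safe partial diagnosis from normal observations. Statements and numbering refer to the manuscript version. A paper of the same title appeared in *AAAI*, pages 3084–3091, 2019.

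[2] G. Schnitger. On depth-reduction and grates. In *FOCS*, 1983.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[4] P. Erdős, R. Graham, and E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications*, 1, 1975.

[5] L. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

[6] H. Montgomery and R. Vaughan. Hilbert's inequality. *Journal of the London Mathematical Society (2)*, 8, 1974.

[7] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[8] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55, 1997.

[9] R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

[10] J. Kivinen. Learning reliably and with one-sided error. *Mathematical Systems Theory*, 28, 1995.

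[11] W. Paul, N. Pippenger, E. Szemerédi, and W. Trotter. On determinism versus non-determinism and related problems. In *FOCS*, 1983.

[12] M. Klawe. Shallow grates. *Theoretical Computer Science*, 123, 1994.

[13] L. Reyzin. Proofs of space with maximal hardness. In *FOCS*, 2024.

[14] A. Golovnev, A. Kulikov, and R. Williams. Circuit depth reductions. In *ITCS*, 2021.

[15] J. Alwen, J. Blocki, and B. Harsha. Practical graphs for optimal side-channel resistant memory-hard functions. In *CCS*, 2017.

[16] E. Csóka and Ł. Grabowski. On directed analogues of expander and hyperfinite graph sequences. arXiv:2008.08680, 2020.

[17] N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, and A. Scott. Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory*, 55, 2007.

[18] M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. In *FOCS*, 2007.

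[19] V. Guruswami, R. Manokaran, and P. Raghavendra. Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. In *FOCS*, 2008.

[20] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.
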